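\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\pa}{\mathcal{P}}
\newcommand{\ch}{\mathcal{C}}

\title{\LARGE \bf Locating Spurious Links from Corrupt Data Streams:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero pattern of the inverse power spectrum carries information on the
structure of a network of linear time-invariant (LTI) systems. When some
data streams are corrupt, zeros are lost and spurious links are inferred.
Subramanian, Lamperski and Salapaka proved that two nodes can appear linked
only if the moral graph joins them by a path whose intermediate nodes are
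all corrupt. Their proof starts from the theorem for ideal measurements and
adds the corrupt nodes one at a time with the Woodbury identity. We give a
direct proof by a dimension count. Its only tool is that an injective linear
map of a finite-dimensional space into itself is onto. The theorem for ideal
measurements is not used, and follows as a special case. Vanishing
corruption filters and vanishing noise spectra need no separate treatment.
\end{abstract}

%=====================================================================
\section{Introduction}
In power grids, financial markets and many other large systems, the pattern
of interactions has to be learned from passively recorded time series. For
linear dynamics, a standard method is to invert the joint power spectrum and
to draw a link for each nonzero entry.

Recorded data suffer from sensor noise, timing errors and lost packets, and
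the method then reports links that do not exist. To know which parts of the
reconstruction are reliable, one has to know where such links can occur. The
main theorem of Subramanian, Lamperski and Salapaka
\cite[Theorem~3]{SLS} answers this question. This article gives a simpler
proof of that theorem.

\subsection{Related Work}
For ideal measurements, Materassi and Salapaka \cite{MatSal12} showed that
the inverse power spectrum links a node only to its parents, its children and
the other parents of its children. These links form the \emph{moral graph}.

Corrupt measurements were studied in \cite{SLS17} and \cite{SLS}. The proof
in \cite{SLS} begins with the result of \cite{MatSal12}. It applies one
Woodbury update per corrupt node, and follows the new nonzero entries by
induction along a growing sequence of graphs. The same updates are used in
\cite{radial} to learn radial networks. The argument divides by the mean
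filter and by the residual spectrum of each corruption. Either can vanish,
as in the disinformation model of \cite{SLS}, and a further argument is then
needed.

Leonelli \cite[Theorem~8]{Leonelli} recently obtained the same graph for a
real positive definite covariance matrix with perturbed diagonal entries.
That work expands almost-principal minors in the perturbations and uses the
global Markov property. It describes all the conditional independences that
survive. However, it takes the unperturbed graphical model as given, and it
has no dynamics or corruption filters.

Other proofs can be assembled from known tools. One can write the inverse
spectrum as a feedback map and expand it by the Cayley--Hamilton theorem, as
in the theory of quadratic invariance \cite{LessardLall}. One can also write
it as a Schur complement and use the description of fill-in by paths
\cite{RTL}. Both routes need the result of \cite{MatSal12} as a first step,
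and both invert matrices that may be singular. A third route adds the
measurements to the network as new nodes and applies $d$-separation for
Wiener filters \cite{MatSal19}, which moves the work into a more general
theorem.

Two ideas in our proof come from sparse matrix computation. The first is to
replace a system containing products and inverses by a larger sparse one, as
with the augmented system of least squares \cite{Bjorck}. The second is that
the solution of a nonsingular system stays within any set of coordinates
that contains the support of the right-hand side and is closed under the
matrix; see Gilbert \cite{Gilbert}. No result from these works is assumed.

\subsection{Our Contribution}
We describe one column of the inverse spectrum by three linear equations
whose coefficients are read directly from the model. The three equations
spread the support of a vector to children, spread it to parents, and
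restrict it to corrupt nodes. The set of nodes named in the theorem is closed
under this cycle, and a dimension count finishes the proof.

There is no induction, matrix inversion identity, determinant expansion or
limit, and the result for ideal measurements is not an input. The proof gives
\cite[Theorem~3]{SLS} in full, for arbitrary networks with feedback and
arbitrary sets of corrupt nodes. It also applies when the spectrum of the
ideal data is singular.

\subsection{Paper Organization}
Section~\ref{sec:prelim} defines the network model and
Section~\ref{sec:pert} defines the corruption model. Both follow \cite{SLS}.
Section~\ref{sec:LTI} works through an example and then proves the theorem.
Section~\ref{sec:mrf} comments on the companion result for Markov random
fields, and Section~\ref{sec:conclude} concludes.

\subsection{Notation}
\noindent $V=\{1,\dots,N\}$ is the set of nodes.\\
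$b_1,\dots,b_N$ are the standard basis vectors of $\mathbb{C}^N$.\\
$E_X$ is the space of vectors in $\mathbb{C}^N$ that vanish outside
$X\subseteq V$.\\
$\Phi_{ab}(z)$ is the $Z$-transform of $k\mapsto\mean[a[t+k]\,b[t]^\top]$,
for jointly wide-sense stationary (WSS) processes $a$ and $b$.\\
$M^*(z)=M(z^{-1})^\top$, which is the conjugate transpose when $|z|=1$, and
$M^{-*}=(M^*)^{-1}$.\\
$h\star y$ is the convolution of $h$ and $y$.

%=====================================================================
\section{Background on LTI Networks}\label{sec:prelim}

\subsection{Graph Theoretic Preliminaries}
If a directed graph has the edge $j\to i$, then $j$ is a parent of $i$ and
$i$ is a child of $j$. We write $\pa(X)$ and $\ch(X)$ for the sets of all
parents and all children of the nodes in $X$. In an undirected graph, every
node counts as one of its own \emph{neighbors}.

\begin{definition}[Kins and Moral Graph]
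Two distinct nodes of a directed graph $G$ are \emph{kins} if one is a parent
of the other or if they share a child. Joining each pair of kins by an
undirected edge gives the \emph{moral graph} $G^M$.
\end{definition}

\begin{definition}[Perturbed Graph]
For an undirected graph $G$ on $V$ and a set $Z\subseteq V$, the
\emph{perturbed graph} $G_Z$ joins two distinct nodes whenever $G$ has a path
between them with no intermediate node outside $Z$. A single edge is such a
path.
\end{definition}

\subsection{Dynamic Influence Model}
A \emph{dynamic influence model} (DIM) on a directed graph $G$ consists of
jointly WSS processes $y=(y_1,\dots,y_N)^\top$ and $e=(e_1,\dots,e_N)^\top$
with
\begin{equation*}
  y=\graph(z)y+e .
\end{equation*}
The transfer function $\graph_{ij}$ is zero unless $j$ is a parent of $i$.
The noises $e_i$ are independent, and $\Phi_{ee}$ is diagonal. The graph may
have cycles. Set
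\begin{equation*}
  F=I-\graph, \qquad\text{so that}\qquad F\Phi_{yy}F^*=\Phi_{ee}.
\end{equation*}

We work at a fixed $z$ where the transfer functions and spectra are defined,
and we drop it from the notation. The DIM is taken to be well-posed, meaning
that $F$ and $F^*$ are invertible. By the last equation this is automatic if
$\Phi_{ee}$ is invertible, as it is in \cite[Remark~3]{SLS}. Thus
\begin{equation}\label{eq:Phiy}
  \Phi_{yy}=F^{-1}\Phi_{ee}F^{-*}.
\end{equation}

%=====================================================================
\section{Uncertainty Description}\label{sec:pert}

\subsection{Independent Perturbations}
Let $Z\subseteq V$ be the set of corrupt nodes, and let $u_i$ be the stream
recorded at node $i$. For $i\in Z$ we assume the following.
\begin{enumerate}
\item[(A1)] The stream $u_i$ is a function of $y_i$ and a random element
  $\omega_i$. The process $y$ and the elements $\omega_i$, $i\in Z$, are
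  mutually independent.
\item[(A2)] There is a stable filter $h_i$, with transfer function $H_i$,
  such that $\mean[u_i[t]\mid y]=(h_i\star y_i)[t]$.
\item[(A3)] The stream $u_i$ is WSS, with spectrum
  $\Phi_{u_iu_i}=H_i\Phi_{y_iy_i}H_i^*+\theta_i$ for some $\theta_i(z)$.
\end{enumerate}
Conditions (A1) and (A2) are standing properties of the random state space
models of \cite{SLS}; see the Appendix. Condition (A3) is part of the
hypothesis of \cite[Theorem~3]{SLS}. For $i\notin Z$ we have $u_i=y_i$, and
we put $H_i=1$ and $\theta_i=0$.

By (A1), different streams are independent given $y$. So for $i\ne j$,
conditioning on $y$ gives
\begin{equation*}
  \mean\big[u_i[t]\,u_j[s]\big]
  =\mean\big[(h_i\star y_i)[t]\,(h_j\star y_j)[s]\big],
\end{equation*}
and hence $\Phi_{u_iu_j}=H_i\Phi_{y_iy_j}H_j^*$. Let
$H=\operatorname{diag}(H_i)$ and $\Theta=\operatorname{diag}(\theta_i)$.
With (A3) and \eqref{eq:Phiy}, we obtain
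\begin{equation}\label{eq:Phiu}
  \Phi_{uu}=HF^{-1}\Phi_{ee}F^{-*}H^*+\Theta .
\end{equation}

\subsection{Data Corruption Examples}\label{sec:examples}
Independent zero-mean sensor noise has $H_i=1$, and $\theta_i$ is the noise
spectrum. A deterministic filter has $\theta_i=0$. A delay of one or two
steps, chosen at each time by a fair coin, has $H_i=(z^{-1}+z^{-2})/2$, which
vanishes at $z=-1$. Under disinformation the stream is replaced by
independent zero-mean noise, and $H_i$ vanishes identically. So neither $H_i$
nor $\theta_i$ can be assumed nonzero.

%=====================================================================
\section{Spurious Links for Perturbed LTI Systems}\label{sec:LTI}
Column $q$ of $\Phi_{uu}^{-1}$ is the solution $x$ of $\Phi_{uu}x=b_q$.
Naming the intermediate products in \eqref{eq:Phiu} turns this equation into
a system with no inverses:
\begin{equation}\label{eq:system}
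  F^*r=H^*x,\qquad Fw=\Phi_{ee}r,\qquad Hw+\Theta x=b_q .
\end{equation}

\subsection{Example: A Chain with One Corrupt Node}
Take the chain $1\to2\to3\to4$ with $Z=\{2\}$ and $q=1$, and suppose that
$\Phi_{uu}$ is invertible. Then \eqref{eq:system} is a nonsingular system of
twelve scalar equations. Four of them are
\begin{equation*}
  r_4=x_4,\quad w_4-\graph_{43}w_3=\Phi_{e_4e_4}r_4,\quad w_3=0,\quad w_4=0 .
\end{equation*}
These hold if we set $x_4=r_4=w_3=w_4=0$, which leaves eight equations in
eight unknowns. A null vector of the smaller system, padded with zeros, is a
null vector of the full system. So the smaller system is nonsingular and has
a solution. It follows that $(\Phi_{uu}^{-1})_{41}=x_4=0$.

The entry $x_3$ need not vanish. If the link gains, the noise spectra, $H_2$
and $\theta_2$ all equal $1$, then
\begin{equation*}
  \Phi_{uu}=\begin{bmatrix}1&1&1&1\\1&3&2&2\\1&2&3&3\\1&2&3&4\end{bmatrix},
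  \qquad
  x=\frac13\begin{bmatrix}5\\-1\\-1\\0\end{bmatrix},
\end{equation*}
and the spurious link $1-3$ is inferred.

\subsection{Locating the Spurious Links in a General Network}
The same count works in every network. The following is
\cite[Theorem~3]{SLS}.

\begin{theorem}\label{thm:main}
Let a DIM have moral graph $G^M$, and let the nodes in $Z$ be corrupted as in
Section~\ref{sec:pert}. Suppose that $\Phi_{uu}$ is invertible. Then
$(\Phi_{uu}^{-1})_{pq}=0$ unless $p$ is a neighbor of $q$ in $G^M_Z$.
\end{theorem}

\begin{proof}
Let $S$ be the set of neighbors of $q$ in $G^M_Z$, and put
\begin{equation*}
  Q=\{q\}\cup(S\cap Z),\qquad R=Q\cup\ch(Q).
\end{equation*}
The set $R\cup\pa(R)$ consists of the nodes of $Q$ and their kins. It lies in
$S$: the kins of $q$ are in $S$, and a path from $q$ through $Z$ that ends in
$Z$ can be continued to any kin of its endpoint. Now $Fb_j$ is supported on
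$j$ and its children, $F^*b_j$ is supported on $j$ and its parents, and
$\Theta b_j=0$ for $j\notin Z$. Therefore
\begin{equation*}
  FE_Q\subseteq E_R,\qquad F^*E_R\subseteq E_S,\qquad
  \Theta E_S\subseteq E_Q .
\end{equation*}
Since $H^*$, $\Phi_{ee}$ and $H$ are diagonal, the linear map
\begin{equation*}
  T(x,r,w)=\big(H^*x-F^*r,\;\;\Phi_{ee}r-Fw,\;\;Hw+\Theta x\big)
\end{equation*}
sends the space $L=E_S\times E_R\times E_Q$ into itself.

If $T(x,r,w)=(0,0,b)$, then by \eqref{eq:Phiu},
\begin{equation}\label{eq:solve}
  r=F^{-*}H^*x,\qquad w=F^{-1}\Phi_{ee}r,\qquad \Phi_{uu}x=b .
\end{equation}
For $b=0$ this forces $x=r=w=0$. So $T$ is injective, and it maps the
finite-dimensional space $L$ onto itself. As $q\in Q$, some $(x,r,w)\in L$ is
mapped to $(0,0,b_q)$. By \eqref{eq:solve},
$\Phi_{uu}^{-1}b_q=x\in E_S$, which is the claim.
\end{proof}

\begin{remark}
Taking $Z=\emptyset$ shows that $(\Phi_{yy}^{-1})_{pq}=0$ for distinct nodes
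that are not kins. This is the result of \cite{MatSal12} that
\cite[Corollary~1]{SLS} takes as its starting point.
\end{remark}

\begin{remark}
The diagonal entries of $H$ and $\Phi_{ee}$, and the values $\theta_i$ for
$i\in Z$, enter the proof as arbitrary complex numbers. Thus all the examples
of Subsection~\ref{sec:examples} are covered. Nodes with no process noise are
covered as well, although $\Phi_{yy}^{-1}$ then does not exist.
\end{remark}

%=====================================================================
\section{Perturbed Markov Random Fields}\label{sec:mrf}
The perturbed graph also appears in \cite[Lemma~1]{SLS}, which concerns
Markov random fields and is again proved by induction. For completeness, we
note that this induction can be dropped too. The argument is standard
variable elimination \cite{KF}, and it plays no part in
Theorem~\ref{thm:main}.

Let $G$ be an undirected graph with a random variable $y_i$ at each node. The
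observation at $i\in Z$ is $u_i$, and $u_i=y_i$ for $i\notin Z$. Suppose that
the joint density or mass function of $Y=(y_i)_{i\in V}$ and
$(u_i)_{i\in Z}$ is
\begin{equation}\label{eq:mrf}
  \prod_{c}\Psi_c(Y_c)\prod_{i\in Z}\psi_i(y_i,u_i),
\end{equation}
where the factors are nonnegative and $c$ ranges over cliques of $G$.

\begin{proposition}\label{prop:mrf}
The density or mass function of $(u_i)_{i\in V}$ is a product of factors
indexed by cliques of $G_Z$.
\end{proposition}

\begin{proof}
Let $Z_1,\dots,Z_m$ be the connected components of the subgraph induced on
$Z$. A clique meets at most one of them. So when the hidden variables $Y_Z$
are integrated or summed out of \eqref{eq:mrf}, the result is a product of
one term for each $Z_k$ and of the factors $\Psi_c$ with
$c\cap Z=\emptyset$. The term for $Z_k$ involves only nodes in $Z_k$ or
adjacent to it. Any two of these are joined by a path through $Z_k$, so they
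form a clique of $G_Z$. Each clique $c$ of $G$ is also a clique of $G_Z$.
\end{proof}

\begin{remark}
If $i$ and $j$ are not neighbors in $G_Z$, then no factor contains both
$u_i$ and $u_j$, so they are independent given the other observations. This
is one direction of \cite[Theorem~4]{SLS}. The converse stated there needs an
additional hypothesis. For instance, let $Y$ be a nondegenerate Gaussian field
on the chain $1-2-3$, let $Z=\{2\}$, and let $u_2$ be a standard Gaussian
variable independent of $Y$. The observed density is positive and $1-2$ is an
edge of $G_Z$, yet $u_1$ and $u_2$ are independent given $u_3$.
\end{remark}

%=====================================================================
\section{Conclusion}\label{sec:conclude}
We gave a direct proof that the links inferred from corrupt data streams in
an LTI network lie in the perturbed moral graph. Each column of the inverse
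spectrum solves a sparse linear system, and the neighbors of the corresponding
node determine an invariant subspace of that system. One dimension count then
treats ideal measurements, corrupt measurements and degenerate spectra
together.

%=====================================================================
\appendix[Random State Space Models]
We check that the corruption models of \cite{SLS} satisfy (A1) and (A2). In
these models, $u_i$ is the steady-state output of
\begin{align*}
  \xi[t+1]&=A[t]\xi[t]+B[t]y_i[t]+\nu[t],\\
  u_i[t]&=C[t]\xi[t]+D[t]y_i[t]+v[t].
\end{align*}
The tuples $\omega_i[t]=(A,B,C,D,\nu,v)[t]$ are independent and identically
distributed with finite second moments, and $\nu$ and $v$ have mean zero. The
sequences $\omega_i$ are drawn independently of $y$ and of each other. In
steady state, $\xi[t]$ is a function of $y_i$ and $(\omega_i[s])_{s<t}$, with
second moments bounded in $t$. This gives (A1).

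Let $\bar A,\bar B,\bar C,\bar D$ be the means of the four matrices. The
stability assumption of \cite{SLS} provides $P\succ0$ with
\begin{equation*}
  P=\mean\big[A[t]PA[t]^\top\big]+I\succeq\bar AP\bar A^\top+I ,
\end{equation*}
so $\bar A$ is stable. Put $\bar\xi[t]=\mean[\xi[t]\mid y]$. Since
$\omega_i[t]$ is independent of $(\xi[t],y)$,
\begin{align*}
  \bar\xi[t+1]&=\bar A\bar\xi[t]+\bar By_i[t],\\
  \mean[u_i[t]\mid y]&=\bar C\bar\xi[t]+\bar Dy_i[t].
\end{align*}
Iterate the first equation backwards in time. The remainder
$\bar A^k\bar\xi[t-k]$ tends to zero in mean square. Hence (A2) holds for the
causal filter with $h_i[0]=\bar D$ and $h_i[k]=\bar C\bar A^{k-1}\bar B$ for
$k\ge1$.

\end{document}
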